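# The Missing Rounds: How Many Pairwise Choices Does Model Personalization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many pairwise choices does it take to find the right merge of reward-specialized experts for a user? Bayesian Pairwise Merging collects these choices on one fixed pool of outputs, and its guarantee is asymptotic. We show that the answer depends on how often the pool can be rebuilt in response to feedback. With $L$ rewards and a single pool, the worst-case number of comparisons is $\exp(\Theta(L))$. With $r\ge2$ successive pools, it is
$$\exp\Big((\log L)^{\,1+\frac{1}{2^{r-1}-1}+o(1)}\Big).$$
One follow-up round therefore reduces the cost from exponential to quasi-polynomial, but no constant number of rounds makes it polynomial. The lower bounds hold even when the prior is known, choices follow a low-temperature Bradley–Terry model, and a user's weights are exactly the optimal merge coefficients. The upper bounds hold for every expert library and need no parametric choice model. Their proof shows that ranking a pool that interpolates degree-$D$ polynomials in the plausible utilities makes it possible to interpolate at degree nearly $D^2$.

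## 1 Introduction

Merging lets one library of experts serve users with different reward trade-offs (Ramé et al., 2023). Shen et al. (2026) obtain the merge coefficients from pairwise feedback. Their method, Bayesian Pairwise Merging (BPM), shows each persona pairs from a shared offline pool and merges the experts with the posterior mean of the reward weights. They prove convergence to an optimal merge under a Bradley–Terry assumption and a correspondence between weights and coefficients. They also note that the pool determines the available information, and that their result gives no finite-sample guarantee.

This leaves open *how much feedback is needed to find a good merge, when the pool is chosen as well as possible*.

A parameter count suggests a polynomial answer, since a persona has only $L$ weights. However, a consistent persona reveals the order of two outputs and little about the size of the difference. Two personas can agree on almost every pair that the library produces and still need different merges. The pair that separates them may be hard to find until other answers are known.

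We determine the cost of this obstacle for every number of feedback rounds.

1. **A fixed pool can require exponentially many choices.** This holds for every design of the pool and every inference method, under both assumptions of Shen et al. (§4.2).
2. **One follow-up round removes the exponential cost for every library.** Two rounds need $L^{(\log L)^{1+o(1)}}$ comparisons, without the correspondence assumption (§3, §4.3).
3. **Further rounds follow an exact hierarchy of exponents.** With $r\ge2$ rounds the cost is $L^{(\log L)^{1/(2^{r-1}-1)+o(1)}}$. A polynomial budget requires at least $\log_2\log\log L-O(1)$ rounds (§4.1).

## 2 Related Work

**Preference inference with linear utilities.** Fully adaptive comparisons are known to be effective. Kane et al. (2017) learn halfspaces with few label and comparison queries under precision or margin conditions, and Zhang et al. (2023) study finding a near-best item. Shao et al. (2023) use nearly linearly many adaptive comparisons between lotteries over policies. Jamieson and Nowak (2011) and Ge et al. (2024) contrast active and passive sampling. We restrict comparisons to actual outputs and allow the best possible design in each of $r$ rounds. Our one-round example, like the lower bounds of Kane et al., uses different utilities that induce essentially the same order.

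**Limited adaptivity.** Finding the maximum of $k$ unstructured items deterministically in a fixed number $r$ of rounds takes $\Theta(k^{1+1/(2^r-1)})$ comparisons (Valiant, 1975; Häggkvist and Hell, 1980). The same form of exponent appears here, relating the logarithm of the budget to the logarithm of the dimension. With noisy numerical utility observations, a fixed design already has polynomial cost (see Maiti et al., 2026). Johnson et al. (2024) prove that sample-efficient linear reinforcement learning needs a number of batches that grows with the dimension. To our knowledge, neither our two-round upper bound nor a superpolynomial lower bound for every fixed number of rounds was known for comparisons under a linear utility.

**Proof techniques.** We borrow maximal-volume interpolation (Goreinov and Tyrtyshnikov, 2001), Taylor expansion on small cells (Bombieri and Pila, 1989), and isolation by random weights (Mulmuley et al., 1987). Our isolation lemma is a quantitative substitute for the fact that the standard monomials of a Gröbner basis are closed under division. The lower bound combines polynomial set systems (Nisan and Wigderson, 1994), sets with distinct short sums, and round elimination (Miltersen et al., 1998).

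## 3 Merging with Rebuilt Pools

### 3.1 Problem Formulation

**Expert library and regret.** Fix an input. Each coefficient vector $\lambda\in\Delta^{L-1}$ gives a merged model and an output, which we identify with its standardized reward vector. Let $Y\subset\mathbb R^L$ be the set of these vectors. It is finite but may be arbitrarily large. The learner knows $Y$ and a coefficient vector for each element, so choosing an output chooses a merge. Corollary 4 treats many inputs.

A persona has unknown weights $w\in\Delta^{L-1}$. Its utility spread and normalized utility are
$$\operatorname{sp}(w)=\max_{y\in Y}w^\top y-\min_{y\in Y}w^\top y,\qquad u_w(y)=\frac{w^\top y-\min_{y'\in Y}w^\top y'}{\operatorname{sp}(w)},$$
with $u_w\equiv1$ if the spread is zero. The *regret* of $y$ is $1-u_w(y)$. A library satisfies *preference–merge correspondence* if $\lambda=w$ has regret zero for every $w$. This is Assumption 2 of Shen et al., imposed for all personas.

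**Pairwise feedback.** Answers are independent given the persona and the pairs shown. We use three choice models.

- A *noise-free* persona picks the better output and breaks ties with a fair coin.
- A *Bradley–Terry* persona picks $y$ over $y'$ with probability $\sigma\big(w^\top(y-y')/(\tau\|y-y'\|_\infty)\big)$, where $\sigma$ is the logistic function. This is Assumption 1 of Shen et al.
- A *$\kappa$-responsive* persona picks $y$ over $y'$ with probability at least $\frac12+\kappa(u_w(y)-u_w(y'))$ whenever $u_w(y)>u_w(y')$.

The third model contains the first two. A noise-free persona has $\kappa=\frac12$. Since $\sigma(v)\ge\frac12+\frac15\min(v,1)$ for $v\ge0$, a Bradley–Terry persona has $\kappa=\frac15\min\{1,\operatorname{sp}(w)/(\tau\operatorname{diam}_\infty Y)\}$.

**Rounds.** An $r$-round protocol submits at most $r$ batches of pairs from $Y$ and then returns an element of $Y$. Each batch may depend on earlier answers and on internal randomness. Let $N_r(L,\varepsilon)$ be the least $n$ such that every finite $Y\subset\mathbb R^L$ admits an $r$-round protocol with at most $n$ comparisons that, for every noise-free persona, has regret at most $\varepsilon$ with probability at least $2/3$. Logarithms are natural unless a base is shown.

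### 3.2 Interpolating Pools

Let $W$ be a compact set of functions $Y\to[0,1]$ containing the constant $1$. It represents the utilities that remain plausible. Write $W^D$ for the set of products of $D$ members of $W$.

A set $S\subseteq Y$ is a **$(D,\ell,a)$-pool** for $W$ if $|S|\le e^\ell$ and there are numbers $c_{y,s}\in[-1,1]$ such that
$$\Big|f(y)-\sum_{s\in S}c_{y,s}f(s)\Big|\le e^{-a}\qquad\text{for all }f\in W^D,\ y\in Y.\tag{1}$$

Suppose that $u\in W$ has maximum $1$ and $a,\ell\ge1$. Applying (1) to $u^D$ at a maximizer gives $e^\ell\max_Su^D\ge1-e^{-a}\ge e^{-\ell}$. Hence
$$\max_{s\in S}u(s)\ge1-2\ell/D.\tag{2}$$
A pool with $D\gg\ell$ therefore contains a good output for every plausible persona.

### 3.3 Feedback-Guided Pool Construction

The protocol uses parameters $q,D_j,\ell_j,a_j$ specified in Appendix A.6. Let $W_1$ consist of all affine functions $Y\to[0,1]$. In round $j=1,\dots,r$:

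1. Choose a $(D_j,\ell_j,3a_j)$-pool $S_j$ for $W_j$, and set $\delta_j=1/(q|S_j|)$.
2. Show every pair in $S_j$ repeatedly, $\Theta(\kappa^{-2}\delta_j^{-2}\log(2r|S_j|))$ times, and record the majority winner.
3. List $S_j$ as $s_1,s_2,\dots$ so that $s_{i+1}$ beats $s_i$. This is possible because every tournament has a Hamiltonian path.
4. Set $W_{j+1}=\{f\in W_j: f(s_{i+1})\ge f(s_i)-\delta_j\text{ for all }i\}$.

After round $r$, return the last output in the list. The main task is to prove that step 1 is feasible with $D_r=q\ell_r$.

## 4 Results

### 4.1 Feedback Cost for Every Number of Rounds

For $r\ge2$, write $\alpha_r=1/(2^{r-1}-1)$.

**Theorem 1 (Rounds and comparisons).** *Fix $0<\varepsilon\le1/15$ and let $L\to\infty$. Then $N_1(L,\varepsilon)=\exp(\Theta(L))$. For all $r\ge2$,*
$$c\,\log L\left(\frac{\log L}{\log\log L}\right)^{\alpha_r}\le\log N_r(L,\varepsilon)\le(\log L)^{1+\alpha_r+o(1)},\tag{3}$$
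*where $c>0$ is absolute and the $o(1)$ is uniform in $r$.*

| Rounds | Comparisons |
|---|---|
| $1$ | $\exp(\Theta(L))$ |
| $2$ | $L^{(\log L)^{1+o(1)}}$ |
| $3$ | $L^{(\log L)^{1/3+o(1)}}$ |
| $4$ | $L^{(\log L)^{1/7+o(1)}}$ |

If $N_r\le L^C$, then (3) gives $(\log L/\log\log L)^{\alpha_r}\le C/c$. Thus $r\ge\log_2\log\log L-O_C(1)$.

Theorem 1 follows from the next two theorems.

### 4.2 Lower Bounds under the Assumptions of BPM

**Theorem 2 (Hard libraries).** *For all large $L$ and every $r\ge1$, there are a library and a prior on $w$, both known to the learner, with the following properties. Rewards are binary and preference–merge correspondence holds.*

*(a) If $r=1$, every protocol with $n$ comparisons loses at least $1/15$ in weighted reward, and has regret greater than $1/15$, with probability at least*
$$\tfrac12-n\,e^{-(L-12)/100}-n\,e^{-1/(15\tau)}$$
*against Bradley–Terry personas of known temperature $\tau$. For noise-free personas the last term is absent.*

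*(b) If $r\ge2$, every $r$-round protocol with $\log n$ at most the left side of (3) has regret greater than $1/15$ with probability at least $\frac12-o(1)$. This holds for noise-free personas and for Bradley–Terry personas of any known temperature $\tau\le L^{-2}$.*

### 4.3 Upper Bounds for Every Library

**Theorem 3 (Rebuilt pools).** *For every finite $Y\subset\mathbb R^L$, every $r\ge2$, and every $\kappa$-responsive persona, the protocol of §3.3 has regret $o(1)$ with probability at least $2/3$. It uses at most $r$ rounds and*
$$\kappa^{-2}\exp\big((\log L)^{1+\alpha_r+o(1)}\big)$$
*comparisons. Both $o(1)$ terms depend only on $L$. In one round, $\kappa^{-2}(2/\varepsilon)^{O(L)}$ comparisons suffice for regret $\varepsilon\in(0,1)$.*

**Corollary 4 (Many inputs).** *Let inputs $x$ follow any distribution on a countable set, each with a known finite set $Y_x$. Suppose that the persona is noise-free and reports ties. For $0<\delta<\frac12$ and $r\ge2$, a protocol with $r$ rounds and*
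$$\delta^{-1}\log(1/\delta)\exp\big((\log L)^{1+\alpha_r+o(1)}\big)$$
*comparisons returns a rule $x\mapsto\lambda(x)$. With probability at least $2/3$, this rule has regret $o(1)$ on all but a $\delta$ fraction of inputs, without further feedback.*

Appendix A proves Theorem 3 and Corollary 4. Appendix B proves Theorem 2.

## 5 Analysis

### 5.1 Where the Exponent Comes From

This subsection is an informal guide to the proofs.

**Each round nearly squares the degree.** With budget $e^\ell$, the first pool interpolates at degree $D_1\approx\ell/\log L$. After a degree-$D$ pool is ranked, every plausible utility has bounded variation along the ranking. Any small collection of utilities is then nearly constant on each of a few intervals. A high-order expansion on these intervals shows that its degree-$D$ products have approximate dimension about $e^{\ell/D}$. Multiplying $D$ such products reaches degree $D^2$ within the original budget.

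The intervals depend on the collection, so this argument does not yet control all of $W$. Appendices A.3–A.5 close that gap. By (2), the protocol can stop once $D_1^{2^{r-1}}\approx\ell$, which gives $\ell\approx(\log L)^{1+\alpha_r}$.

**Each layer of a hard library consumes one round.** We place many copies of an instance in a common reward space. A persona values only one copy, and comparisons outside that copy reveal nothing about its preferences within it. The first batch is unlikely to touch the right copy. Hiding an instance of dimension $Q$ from $e^\ell$ comparisons takes dimension $Q'$ with $\log Q'\approx\sqrt{\ell\log Q}$. This is the squaring recursion run backwards.

### 5.2 Implications and Scope

**Better inference cannot replace another round.** Theorem 2 allows the correct prior and any decision rule. It therefore applies to posterior means, maximum likelihood, and selection among merges. It is compatible with the consistency result of Shen et al., which fixes the library and temperature before letting the feedback grow.

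**The results concern worst-case feedback cost.** They do not predict performance on the particular libraries of Shen et al., and we do not claim that the pools can be computed efficiently. The bounds for $r\ge2$ measure regret relative to the persona's spread, and their lower bounds use highly consistent personas. Any number of rounds tending to infinity brings the cost down to $L^{(\log L)^{o(1)}}$. We do not determine whether $O(\log\log\log L)$ rounds suffice for a strictly polynomial budget.

## 6 Conclusion

Pairwise choices can supply near-optimal merge coefficients for any expert library, at a worst-case cost governed by the number of feedback rounds. A fixed pool can require exponentially many choices, even when both assumptions behind BPM hold exactly. Rebuilding the pool once gives a quasi-polynomial guarantee, and Theorem 1 gives the exponent for each further round.

## A Method Details and Derivations

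### A.1 Notation and Quantitative Independence

Functions on $Y$ carry the supremum norm. For $\varphi\in\mathbb R^Y$, write $\varphi(f)=\sum_y\varphi_yf(y)$. A family $f_1,\dots,f_T$ is **$a$-independent** if there are $\varphi_1,\dots,\varphi_T$ with $\|\varphi_i\|_1\le e^a$ and $\varphi_i(f_j)=\mathbf 1\{i=j\}$. This property passes to subfamilies and to larger $a$.

A tuple $m=(m_1,\dots,m_b)$ of functions is evaluated as the product $m_1\cdots m_b$. Distinct tuples count as distinct members of a family. For a set $\mathcal F$ of tuples and $I\subseteq[b]$, let $\mathcal F_I=\{m_I:m\in\mathcal F\}$ be its projection onto the positions in $I$.

**Lemma 5.** *(a) If each member of an $a$-independent family of size $T$ is within $\eta$ of a linear space $U$, and $Te^a\eta<1$, then $T\le\dim U$.*

*(b) If $W^D$ has no $a$-independent subfamily of size $T$, then $W$ has a $(D,\log T,a-\log T)$-pool.*

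*Proof.* (a) Let $g_j\in U$ approximate $f_j$. Each entry of $(\varphi_i(g_j))$ is within $e^a\eta<1/T$ of the corresponding entry of the identity. This matrix is therefore invertible.

(b) Put $\rho=a-\log T$. Consider the square submatrices of $(f(y))_{f\in W^D,\,y\in Y}$ of order $k\le T$, including the empty one with determinant $1$. By compactness, one of them maximizes $e^{\rho k}|\det|$. Call it $P$, with row set $F$ and column set $S$.

Comparison with its minors shows that all entries of $P^{-1}$ have absolute value at most $e^\rho$. Thus $F$ is $a$-independent, and $k<T$.

Set $c_y=P^{-1}(f(y))_{f\in F}$. Replacing a column cannot increase $|\det|$, so Cramer's rule gives $|c_{y,s}|\le1$. Adding row $f$ and column $y$ multiplies $|\det|$ by the left side of (1). Since $k+1\le T$, maximality bounds this factor by $e^{-\rho}$. ∎

### A.2 Products from Small Sets of Utilities

Say that $W$ is **sorted on $S$** if $S$ has an ordering along which every $f\in W$ has total variation at most $3$.

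**Lemma 6.** *Let $W$ be sorted on a $(D,\ell,3a)$-pool $S$ for $W$, with $D\ge2$ and $\ell\le a$. Let $A_1,\dots,A_t\subseteq W$ have size at most $N$, where $4t<e^a$. Suppose that $\prod_jA_j$ has an $a$-independent subfamily of size $T\le e^a$.*

*If $t\le D$, then $\log T\le\ell$. If $t>D$, then for every integer $\mu\ge1$,*
$$\log T\le\frac{2t}{D}\Big[(\mu+1)\log(DN)+\log(8D)+\frac{4a}{\mu}\Big].\tag{4}$$

*Proof.* If $t\le D$, every product is within $e^{-3a}$ of the span of the $|S|$ functions $y\mapsto c_{y,s}$. Lemma 5(a) applies.

Let $t>D$. Pad the list with copies of $\{1\}$ and divide it into $g=\lceil t/D\rceil\le2t/D$ groups of $D$ sets. Fix one group and put $\delta=e^{-4a/\mu}/(2D)$.

*Cells.* The group contains at most $DN$ functions. Let $v(s)\in[0,3DN]$ be the sum of their variations up to $s$. The value of $\lfloor v(s)/\delta\rfloor$ partitions $S$ into at most $4DN/\delta$ cells. Each function varies by at most $\delta$ on each cell.

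*Expansion.* Choose a point $s_0$ in each cell. On that cell, expand
$$\prod_{j=1}^Df_j=\sum_{I\subseteq[D]}\ \prod_{j\notin I}f_j(s_0)\prod_{j\in I}\big(f_j-f_j(s_0)\big).$$
The terms with $|I|\ge\mu$ total at most $\sum_{i\ge\mu}(D\delta)^i\le e^{-4a}$ in absolute value. Each remaining term is a multiple of a function determined by the cell, the set $I$, and $(f_j)_{j\in I}$. There are at most $\sum_{i<\mu}(DN)^i\le(DN)^\mu$ such functions per cell. On $S$, all products from the group are therefore within $e^{-4a}$ of a space of dimension at most
$$H=8D\,(DN)^{\mu+1}e^{4a/\mu}.$$

*Extension.* Map this space to functions on $Y$ by $p\mapsto\sum_sc_{y,s}p(s)$. The error on $Y$ is at most $e^{-3a}+e^{\ell-4a}\le2e^{-3a}$.

Now multiply the approximations for the $g$ groups. The results lie in a space of dimension at most $H^g$, and the error is at most $(1+2e^{-3a})^g-1\le4te^{-3a}<e^{-2a}$. Lemma 5(a) gives $T\le H^g$, which implies (4). ∎

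### A.3 Making All Projections Independent

**Lemma 7 (Isolation).** *Let $A_1,\dots,A_b$ be sets of at most $N$ functions $Y\to[0,1]$. Suppose that $\prod_jA_j$ has an $a$-independent subfamily of size $T$. Let $G\ge1$ and $Z=4bN$. Then there is $\mathcal F\subseteq\prod_jA_j$ with*
$$\tfrac34TZ^{-b/G}\le|\mathcal F|\le T$$
*such that every projection $\mathcal F_I$ is $a'$-independent, where $a'=a+\log(2T)+4Gb\log Z$.*

*Proof.* Let $m^1,\dots,m^T$ be the independent tuples and $\varphi_1,\dots,\varphi_T$ their functionals. Draw independent exponential variables $X_{j,f}$ of mean one, for $j\le b$ and $f\in A_j$. Define
$$\omega(m)=\exp\Big(G\sum_jX_{j,m_j}\Big),\qquad\Omega=Z^{2Gb}.$$
For $i=1,2$, let $\mathcal E_i$ be the event that all $X_{j,f}\le i\log Z$. Then $\Pr(\mathcal E_1)\ge1-bN/Z=3/4$. On $\mathcal E_2$, all weights lie in $[1,\Omega]$.

Call $m$ *isolated* if some $\varphi$ satisfies
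$$\|\varphi\|_1\le T\Omega e^a,\qquad\varphi(m)=1,\qquad\sum_{m'\ne m}|\varphi(m')|\,\omega(m')\le\tfrac12\omega(m),\tag{5}$$
where the sum runs over all of $\prod_jA_j$.

*A weighted basis.* The vectors $\omega(m)(\varphi_i(m))_{i\le T}$ span $\mathbb R^T$. Choose a set $\mathcal B$ of $T$ tuples whose vectors have the largest absolute determinant, breaking ties by a fixed rule. For $m\in\mathcal B$, let $\psi_m=\sum_ix_i\varphi_i$ equal $1$ on $m$ and $0$ on the rest of $\mathcal B$. Cramer's rule gives
$$|\psi_m(m')|\,\omega(m')\le\omega(m)\qquad\text{for every }m'.$$
Since $x_i=\psi_m(m^i)$, on $\mathcal E_1$ we have $\|\psi_m\|_1\le T\Omega e^a$.

*Shifting the weights.* Fix $m$, and suppose that $\mathcal E_1$ holds and $m\in\mathcal B$. Add $(\log Z)/G$ to each of the $b$ variables $X_{j,m_j}$. The new configuration lies in $\mathcal E_2$. The ratio $\omega(m')/\omega(m)$ is divided by $Z$ for each position at which $m'$ differs from $m$. With the same $\psi_m$, the sum in (5) divided by $\omega(m)$ is now at most
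$$(1+N/Z)^b-1\le e^{1/4}-1<\tfrac12.$$
So $m$ is isolated after the shift. The shift multiplies the probability density by $Z^{-b/G}$, and hence
$$\Pr(\mathcal E_2,\ m\text{ isolated})\ge Z^{-b/G}\Pr(\mathcal E_1,\ m\in\mathcal B).$$
Summing over $m$ shows that some configuration in $\mathcal E_2$ has at least $\frac34TZ^{-b/G}$ isolated tuples. Fix this configuration, and let $\mathcal F$ consist of $\lceil\frac34TZ^{-b/G}\rceil$ of them.

*Projections.* Give subtuples the corresponding product weights, which also lie in $[1,\Omega]$. For $p\in\mathcal F_I$, choose $m\in\mathcal F$ with $m_I=p$, and a functional $\varphi$ satisfying (5) for $m$. Define $\chi_p(f)=\varphi(f\prod_{j\notin I}m_j)$. Then $\|\chi_p\|_1\le T\Omega e^a$ and $\chi_p(p)=1$.

Let $P=(\chi_p(p'))_{p,p'\in\mathcal F_I}$. By (5), the matrix with entries $P_{pp'}\omega(p')/\omega(p)$ is the identity plus a matrix with absolute row sums at most $\frac12$. Its inverse has absolute row sums at most $2$, so those of $P^{-1}$ are at most $2\Omega$. Applying $P^{-1}$ to the $\chi_p$ gives dual functionals of norm at most $2T\Omega^2e^a=e^{a'}$. ∎

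### A.4 Finding a Dense Projection

**Lemma 8.** *Let $\mathcal F\subseteq\prod_{j=1}^bA_j$ with $1\le|\mathcal F|\le e^z$, where $z>0$, and let $v\ge2$. There are $I\subseteq[b]$, a real $N\ge1$ with $|I|\log N\le vz$, and sets $C_j\subseteq A_j$ of size at most $N$, such that $M=|\mathcal F_I\cap\prod_{j\in I}C_j|$ satisfies*
$$\log|\mathcal F|\le\log_2(2b)\log M+\frac{4b}{v}\log(b+1).$$

*Proof.* Let $M$ be the largest count over all such choices. Let $p\ge0$ be the least integer with $2^p\ge b/v$. We encode a tuple $m\in\mathcal F$ in $p$ passes, recording some of its entries.

Maintain the class $\mathcal K$ of tuples in $\mathcal F$ that agree with all records so far, and lists $C_j\ni m_j$. Initially $C_j$ contains the at most $e^z$ values that occur at position $j$.

In pass $i=1,\dots,p$, visit $j=1,\dots,b$. Call a value popular if it occurs at position $j$ in at least an $e^{-z/2^i}$ fraction of the current class $\mathcal K$.

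- If $m_j$ is popular, replace $C_j$ by the list of popular values.
- Otherwise, record $(j,m_j)$, update $\mathcal K$, and set $C_j=\{m_j\}$.

After pass $i$, the records of passes $1,\dots,i$ determine all lists, and each list has size at most $e^{z/2^i}$.

Each record in pass $i$ shrinks $\mathcal K$ by a factor greater than $e^{z/2^i}$. Since $m\in\mathcal K$, that pass makes fewer than $2^i$ records. There are thus at most $(b+1)^{2^i}$ choices for its set $I$ of recorded positions. The recorded values form an element of $\mathcal F_I$ that lies in the lists left by the previous pass. As $|I|z/2^{i-1}\le2z\le vz$, there are at most $M$ choices for them, given $I$ and the earlier passes.

After pass $p$ we have $bz/2^p\le vz$, so the lists leave at most $M$ choices for $m$. Consequently,
$$|\mathcal F|\le M^{p+1}(b+1)^{\sum_{i=1}^p2^i}.$$
If $p\ge1$, then $2^p<2b/v\le b$, and the claim follows. If $p=0$, then $|\mathcal F|\le M$. ∎

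### A.5 Squaring the Degree

**Proposition 9.** *Let $q\ge64$ and $d$ be powers of two, and put $\beta=\log_2(2d)$. Suppose that an integer $J\ge1$ satisfies $d\le q^J$ and $(2\beta)^J\le q/2$. Let $W$ be sorted on a $(D,\ell,3a)$-pool for $W$, and suppose that*
$$D\ge q^6,\qquad z\ge\max(2q\ell,q^2),\qquad a\ge2q^{14}z,\qquad d\le\min\Big(qz,\ \frac{D^2z}{q^8a}\Big).$$
*Then $W$ has a $(d,z,a/2)$-pool.*

*Proof.* The assumptions imply $\log(4d)\le q$ and $J\le q/10$. Put $a_0=a-q^{13}z$, so that $a_0-z\ge a/2$. By Lemma 5(b), it suffices to exclude an $a_0$-independent subfamily of $W^d$ of size $T_0=\lfloor e^z\rfloor$. Suppose that one exists.

*Invariant.* At stage $i$ we have $t$ subsets of $W^s$, each of size at most $N$, where $s$ is a power of two and
$$ts\le d,\qquad t\log N\le q^4z.$$
Their product contains an $(a_0+9iq^{12}z)$-independent family of size $T_i\le e^z$, with
$$\log T_i\ge\frac z2(2\beta)^{-i}.$$
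For $i\le J$ this is at least $z/q$. Stage $0$ holds with $t=1$, $s=d$ and $N=T_0$.

*Splitting.* If $s>1$, let $h=\min(q,s)$. Factor each function into $h$ members of $W^{s/h}$, and collect the factors by position. This gives $b=th\le d$ sets of size at most $N$. Their product still contains the independent family. With $Z=4bN$,
$$b\log Z\le d\log(4d)+q^5z\le2q^5z.$$

*Isolation.* Apply Lemma 7 with $G=q^7$. The independence parameter increases by at most $\log(2T_i)+8q^{12}z\le9q^{12}z$. The resulting family satisfies
$$\log|\mathcal F|\ge\log T_i-\log\tfrac43-2z/q^2\ge\log T_i-3z/q^2.$$

*Projection.* Apply Lemma 8 with $v=q^4$. Its additive term is at most $4z/q^2$. Take the sets $C_j$, $j\in I$, as the sets of the next stage, with $s/h$ in place of $s$. The family $\mathcal F_I\cap\prod_{j\in I}C_j$ is independent by Lemma 7, and its size satisfies
$$\log T_{i+1}\ge\frac{\log T_i-7z/q^2}{\beta}\ge\frac{\log T_i}{2\beta}.$$
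This restores the invariant.

*Contradiction.* After at most $J$ steps we reach $s=1$. We then have an $a$-independent family of size $T\le e^z$ with $\log T\ge z/q>\ell$. Lemma 6 forces $t>D$. Apply (4) with $\mu=\lceil D/q^6\rceil$, so that $\mu+1\le3D/q^6$. Using $D<t\le d\le qz$, we obtain
$$\log T\le\frac6{q^6}\big(q^2z+q^4z\big)+\frac{4z}{q^4}+\frac{8daq^6}{D^2}\le\frac{21z}{q^2}<\frac zq.$$
This is a contradiction. ∎

### A.6 Proof of Theorem 3

*Parameters.* We may assume $r\le\lceil\log_2\log\log L\rceil+1$. At that value $(\log L)^{\alpha_r}=O(1)$, so any further rounds can be left unused. Let $\lceil v\rceil_2$ denote the least power of two that is at least $v$. Set
$$q=\big\lceil e^{(\log\log L)^{2/3}}\big\rceil_2,\qquad\Lambda=\lceil2\log(L+1)\rceil_2,\qquad\Gamma=q^{2r+22},\qquad E=\big\lceil(q^{2r}\Lambda)^{\alpha_r}\big\rceil_2,$$
$$D_1=\Gamma E,\qquad\ell_j=(2q)^{j-1}\Lambda D_1,\qquad a_j=6^{r-j}q^{14}\ell_r,\qquad D_{j+1}=\min(D_j^2/\Gamma,\ q\ell_{j+1}).$$
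Every $D_j$ is a power of two and is at least $\Gamma$. Moreover,
$$\ell_r\le q^{O(r)}(\log L)^{1+\alpha_r}=(\log L)^{1+\alpha_r+o(1)}.$$

*The final degree is $D_r=q\ell_r$.* If $D_j=q\ell_j$, then $D_{j+1}=q\ell_{j+1}$, because $\ell_j\ge2\Gamma$. If this does not happen for any $j<r$, then
$$D_{r-1}^2/\Gamma=D_1E^{2^{r-1}-1}\ge q^{2r}\ell_1\ge q\ell_r.$$

*The pools exist.* The span of $W_1^{D_1}$ has dimension at most $(L+1)^{D_1}\le e^{\ell_1}-1$. Lemma 5(b) gives the first pool at any desired accuracy.

Along the list of $S_j$, a function in $W_{j+1}$ decreases by at most $1/q$ in total. Its variation is therefore at most $1+2/q\le3$. Thus $W_{j+1}$ is sorted on $S_j$, which remains a pool for this smaller class.

Apply Proposition 9 with $(D,\ell,a,z,d)=(D_j,\ell_j,a_j,\ell_{j+1},D_{j+1})$ and $J=\lceil3(\log\log L)^{1/3}\rceil$. For large $L$,
$$d\le(\log L)^3\le q^J,\qquad J\log(2\beta)=o(\log q),\qquad q^8a/z\le q^{22}(12q)^r\le\Gamma.$$
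The other hypotheses follow directly from the definitions. Since $a_j/2=3a_{j+1}$, the proposition supplies the next pool, whatever answers were received.

*Correctness and cost.* By Hoeffding's inequality, with probability at least $2/3$ every pair in every round $j$ whose utility gap exceeds $\delta_j$ has the correct majority winner. On this event $u_w\in W_{r+1}$. By (2), $S_r$ contains an output of utility at least $1-2/q$. The last output in its list then has utility at least $1-3/q$. For large $L$, the total number of comparisons is at most $\kappa^{-2}e^{5\ell_r}$.

*One round.* Give the span of $Y-Y$ the norm with unit ball $\operatorname{conv}(Y-Y)$. In this norm $Y$ has diameter at most $1$, and each $u_w$ is $1$-Lipschitz. By volume comparison, $Y$ contains an $\varepsilon/2$-net $S$ of size at most $(1+4/\varepsilon)^L$. Run steps 2 and 3 on $S$ with $\delta=\varepsilon/(2|S|)$. With probability at least $2/3$, the last output has regret at most $\varepsilon$. ∎

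### A.7 Proof of Corollary 4

Resolve reported ties by a fixed rule. For each input, the protocol is then deterministic and always has regret at most $3/q$. Let $n\ge L$ bound its number of comparisons.

Run it in parallel on $k$ sampled inputs, and choose any $\widehat w\in\Delta^{L-1}$ consistent with all answers. On a new input, simulate the protocol with persona $\widehat w$ and return its merge. This succeeds whenever $\widehat w$ and $w$ produce the same transcript on that input.

A set of $n$ linear forms on $\mathbb R^L$ has at most $(2n+1)^L$ sign patterns. Each input therefore has at most $(2n+1)^{rL}$ transcripts, which together involve at most $K=n(2n+1)^{rL}$ pairs. Any $k$ inputs have at most $(2kK+1)^L$ joint transcripts. It follows that the sets
$$\{x: w'\text{ and }w\text{ have different transcripts on }x\},\qquad w'\in\Delta^{L-1},$$
form a class of VC dimension $V=O(L\log(LK))=O(rL^2\log n)$.

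The ε-net theorem (Haussler and Welzl, 1987) states that $k=O(V\delta^{-1}\log(V/\delta))$ independent samples meet every set of probability greater than $\delta$ in such a class, with probability at least $2/3$. The set for $\widehat w$ contains no sample, so on this event its probability is at most $\delta$. The total cost is $kn$. ∎

## B Hard Libraries and Personas

A **$(Q,\gamma)$-instance** consists of a set $Y\subseteq\{0,1\}^k$ with $k\le Q$, and a prior on integer vectors $w\in[-Q,Q]^k$. Each $w$ in its support has a target $y_w\in Y$, and
$$w^\top y\ge1\quad\text{for all }y\in Y,\qquad w^\top y\le\gamma\,w^\top y_w\quad\text{for }y\ne y_w.$$
When $\gamma<1$, every non-target has regret at least $1-\gamma$. Let $P_r(n)$ be the largest probability of returning the target with $r$ rounds and $n$ noise-free comparisons. Signed weights are removed in Appendix B.3.

### B.1 One Round

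Let $m$ be a positive multiple of $5$. By Hoeffding's inequality and greedy selection, there is a code $\mathcal C\subseteq\{0,1\}^m$ of size at least $e^{m/50}$ whose distinct words agree in at most $3m/5$ positions. Define outputs and weights by
$$y^v=(v,\mathbf 1-v,0,1)\quad(v\in\mathcal C),\qquad y^\circ=(\mathbf 0,\mathbf 0,1,1),\qquad w=(v,\mathbf 1-v,\nu,2m-\nu).$$
The prior draws $v\in\mathcal C$ and $\nu\in\{4m/5,6m/5\}$ independently and uniformly.

Apart from the common term $2m-\nu$, the utility of $y^{v'}$ is the agreement of $v'$ with $v$, and the utility of $y^\circ$ is $\nu$. The target is $y^v$ for the smaller value of $\nu$ and $y^\circ$ for the larger. This is a $(3m,10/11)$-instance.

Only the answer to the pair $\{y^v,y^\circ\}$ depends on $\nu$. A batch chosen independently of $v$ contains this pair with probability at most $ne^{-m/50}$. Hence
$$P_1(n)\le\tfrac12+ne^{-m/50}.\tag{6}$$

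### B.2 Adding a Round

**Lemma 10 (Hiding an instance).** *Given a $(Q,\gamma)$-instance with integer $Q\ge100$ and $\gamma\ge\frac12$, and an integer $2\le B\le Q$, there is a $(Q^{25B},\gamma+1/Q)$-instance whose success probabilities satisfy*
$$P'_{r+1}(n)\le P_r(n)+2nQ^{-B^2}.$$

*Proof.* *Masking weights.* Choose positive integers $s_1,\dots,s_k\le Q^{3B}$ such that $h\mapsto s^\top h$ is injective on nonnegative integer vectors with $\|h\|_1\le B$. There are at most $(k+1)^B$ such vectors, so a union bound shows that independent uniform choices from $\{1,\dots,(k+1)^{2B}\}$ succeed with positive probability. Put
$$K=2BQ,\qquad F=Q^{6B},\qquad R=QF.$$
For an old weight vector $w$ and an old output $y$, define
$$c_0=-K,\qquad c_i=KBs_i+w_i,\qquad n_0=RB\,s^\top y,\qquad n_i=Ry_i\qquad(1\le i\le k).$$
For all $0\le i\le k$ we have $0\le n_i\le Q^{11B}$ and $(B-1)|c_i|\le3Q^{3B+4}<F$. The terms involving $s$ cancel in the sum
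$$\sum_{i=0}^kn_ic_i=R\,w^\top y.\tag{7}$$

*The new instance.* Take a prime $p\in[Q^{12B},2Q^{12B}]$ and disjoint ordered sets $I_0,\dots,I_k\subseteq\mathbb F_p$, each of size $Q^{11B}$. Use one reward coordinate for each point of $\mathbb F_p^2$, and one coordinate that always equals $1$. The dimension is $p^2+1\le Q^{25B}$. Let $f$ and $g$ range over the polynomials of degree less than $B$ over $\mathbb F_p$.

- Output $(g,y)$ has a $1$ at $(j,g(j))$ for the first $n_i$ elements $j$ of each $I_i$. It is zero at all other points of $\mathbb F_p^2$.
- Persona $(f,w)$ puts weight $c_i$ on $(j,f(j))$ for every $j\in I_i$, weight $F$ on the constant coordinate, and zero elsewhere.

Since $y\ne0$ and $R\ge B$, distinct pairs $(g,y)$ give distinct vectors. The prior draws $f$ uniformly and $w$ independently from the old prior.

*Utilities.* If $g=f$, the utility is $F+R\,w^\top y>2F$ by (7).

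If $g\ne f$, the polynomials agree at fewer than $B$ points. Let $h_i$ count their agreements among the first $n_i$ elements of $I_i$, and let $h=(h_1,\dots,h_k)$. The utility is
$$F+K\,(B\,s^\top h-h_0)+w^\top h\ \in[1,2F-1].\tag{8}$$

Let the target be $(f,y_w)$. Every other output has utility at most $F+\gamma R\,w^\top y_w\le(\gamma+1/Q)R\,w^\top y_w$. We have therefore constructed a $(Q^{25B},\gamma+1/Q)$-instance.

*Outputs with $g\ne f$ reveal nothing about $w$.* Because $0\le h_0<B$, the integer $Bs^\top h-h_0$ determines $h_0$ and $s^\top h$, and hence $h$. Consider two outputs whose polynomials differ from $f$.

- If their count vectors coincide, they tie for every $w$.
- Otherwise their middle terms in (8) differ by at least $K$, while their last terms differ by at most $2Q(B-1)<K$. Their order is then the same for every $w$.

Any such output also loses to every output with polynomial $f$. Finally, a comparison of $(f,y)$ with $(f,y')$ is exactly the old comparison of $y$ with $y'$.

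*Round elimination.* Take an $(r+1)$-round protocol for the new instance. To solve the old instance, draw $f$ and simulate this protocol. Its first batch is independent of $f$ and involves at most $2n$ polynomials. It avoids $f$ except with probability $2n/p^B\le2nQ^{-B^2}$. When it avoids $f$, we can generate all first-round answers ourselves. Each later batch needs one batch of old comparisons. If the protocol returns $(f,y)$, we return $y$. ∎

### B.3 Proof of Theorem 2

*Realizing a library.* Suppose that no vector of $Y\subseteq\{0,1\}^L$ has its support contained in the support of another. Let the model with parameter $\theta\in\mathbb R^L$ output a maximizer of $\theta^\top y$ over $Y$. Take the $t$-th unit vector as expert $t$, so that this expert maximizes reward $t$.

The merge with coefficients $\lambda$ has parameter $\lambda$. Preference–merge correspondence therefore holds, and each $y\in Y$ is produced by $\lambda=y/\|y\|_1$. All final sets below have this support property. We pad them with zero coordinates to reach dimension $L$. Distinct binary vectors are at $\ell_\infty$ distance $1$, so the Bradley–Terry log-odds are $w^\top(y-y')/\tau$.

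*Part (a).* Use Appendix B.1 with $m=5\lfloor(L-2)/10\rfloor\ge(L-12)/2$, and divide the weights by their sum $3m$. Every non-target loses at least $1/15$, and the spread is less than $1$. The noise-free bound is (6).

At temperature $\tau$, a comparison between two codeword outputs has the same law for both values of $\nu$. For $v'\ne v$, the output $y^\circ$ beats $y^{v'}$ except with probability at most $e^{-1/(15\tau)}$. Coupling these answers with their noise-free values adds at most $ne^{-1/(15\tau)}$ to (6).

*Part (b).* Put $c_1=5000^{-2}$ and
$$\xi=c_1\log L\,(\log L/\log\log L)^{\alpha_r}.$$
We prove the claim for $n\le e^{\xi/2}$, which gives $c=c_1/2$.

If $\xi<\log L$, take $Y$ to be the unit vectors and $w$ a uniformly random unit vector. All answers are fair coins until the target is shown. The success probability is at most $(2n+1)/L=o(1)$ in both choice models.

Now suppose that $\xi\ge\log L$. Start from Appendix B.1 with $m=5\lceil10\xi\rceil$ and $Q_1=3m$. Apply Lemma 10 successively $r-1$ times, with
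$$B_j=\Big\lceil\sqrt{\xi/\log Q_j}\Big\rceil,\qquad Q_{j+1}=Q_j^{25B_j}.$$
We claim that for $j\le r$,
$$\log Q_j\le2500\,\xi\Big(\frac{\log\log L}{\xi}\Big)^{2^{1-j}}\le\tfrac12\log L.\tag{9}$$
The middle expression increases with $j$. At $j=r$ it equals $2500\,c_1^{1-2^{1-r}}\log L\le\frac12\log L$, which proves the second inequality.

The first inequality holds for $j=1$ because $Q_1=O(\log^2L)$. If it holds for $j$, then $\log Q_j<\xi$, so $2\le B_j\le2\sqrt{\xi/\log Q_j}\le Q_j$. Lemma 10 applies and gives $\log Q_{j+1}\le50\sqrt{\xi\log Q_j}$. This completes the induction.

The $Q_j$ at least double at each step and $Q_r\le\sqrt L$, so $r\le\log L$. The final instance has $\gamma\le10/11+2/Q_1<14/15$. Every non-target therefore has regret greater than $1/15$. Since $Q_j^{B_j^2}\ge e^\xi$, Lemma 10 and (6) give
$$P_r(n)\le\tfrac12+2rne^{-\xi}\le\tfrac12+\frac{2\log L}{\sqrt L}.$$

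Finally, replace $y$ by $(y,\mathbf 1-y)$ and $w$ by $(w^+,w^-)/\|w\|_1$, where $w^+$ and $w^-$ are its positive and negative parts. The weights now lie in the simplex, the dimension is at most $2\sqrt L\le L$, and all outputs have the same number of ones. Each utility changes by an increasing affine map, so noise-free answers and regrets are unchanged.

Nonzero utility gaps are now at least $Q_r^{-2}\ge1/L$. For $\tau\le L^{-2}$, Bradley–Terry answers can thus be coupled to agree with all $n$ noise-free answers, except with probability at most $ne^{-L}=o(1)$. ∎
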